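\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\mem}{\operatorname{mem}}
\newcommand{\gate}{\operatorname{gate}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Optimization Landscape and Expressivity of Deep CNNs\\ at the Parameter Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

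\begin{document}
\maketitle

\begin{abstract}
We study the squared loss of deep convolutional neural networks (CNNs) with $m$ outputs on $N$ training samples.
Nguyen and Hein showed that, outside a null set which does not depend on the targets, every critical point has zero loss,
provided that a layer with at least $N$ neurons is followed by a fully connected layer and a pyramidal network.
For sigmoid, tanh and softplus activations we replace these conditions by a count of parameters to which all layers contribute.
The result holds for every training set with distinct patches, and the count is necessary and sufficient when $m$ divides the numbers of channels.
This also answers their question about a wide layer followed by a convolution.
For a larger class of activations we further show that CNNs with at least three hidden layers fit arbitrary real targets exactly
with $(1+o(1))\,mN$ parameters as the numbers of channels grow at comparable rates. The leading constant is optimal.
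\end{abstract}

\section{Introduction}
Training a neural network is hard in the worst case \citep{Blum89}, and even very wide networks can have suboptimal local minima \citep{Ding22}.
Local search nevertheless tends to reach zero training error once the network is large enough.
One explanation is that all critical points with positive loss are confined to a degenerate part of the parameter space.

\citet{NH17} made this precise for fully connected networks, and \citet{NH18} for CNNs.
The main theorem of the latter paper gives a set of full measure, independent of the targets, in which every critical point is a global minimum
with zero loss and which contains infinitely many such minima.
It requires a layer with at least $N$ neurons, a fully connected layer directly above it, and non-increasing widths from there on.
Whether the fully connected layer can be replaced by a convolution was left open.
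A layer of width $N$ is also the basis of later results on sublevel sets and gradient descent \citep{Nguyen19,NM20}.

For fully connected networks, several works have replaced width by the size of one weight matrix.
They assume random noise in the activations \citep{SC16}, random inputs \citep{BAM22}, or generic inputs \citep{Zhang21,MT24,Madden24}.
Recently, \citet{GT26} characterized when the parameter derivatives of a tanh network are linearly independent as functions of the input.
For one output and generic inputs, this gives a Jacobian of maximal rank.
For arbitrary distinct scalar inputs, \citet{Goel26} state a full rank result which requires $N$ hidden neurons in total.
None of these works gives the threshold for a prescribed training set, for several outputs, or for shared weights, see Table~\ref{tab:comparison}.

\begin{table}[t]
\caption{Conditions under which the Jacobian of the training outputs has full row rank for typical parameters.
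Here $n_k$ is the width of layer $k$, layer $L$ is the output, $D$ is the number of parameters,
and $D_*$ counts each first-layer filter as one parameter. FC means fully connected.
The last row is stated for numbers of channels divisible by $m$.}
\label{tab:comparison}
\begin{center}\footnotesize
\begin{tabular}{llll}
\toprule
 & Network & Inputs & Condition\\
\midrule
\citet{NH18} & CNN & distinct patches & $n_k\ge N$, then FC and pyramidal\\
\citet{BAM22} & FC, $m=1$ & random & $n_{L-2}n_{L-1}\gg N\log^8N$\\
\citet{Madden24} & FC, $m=1$ & generic & $(n_{L-2}-1)n_{L-1}\ge N$\\
implied by \citet{GT26} & FC, $m=1$ & generic & $D\ge N$\\
Theorem~\ref{thm:main} & CNN & distinct patches & $D_*\ge mN$, also necessary\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

In this paper we determine that threshold.
We first show that the activations of different neurons on different samples are algebraically independent from the second layer on.
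They can therefore be treated as free variables when one computes the rank of the Jacobian.
This leads to a landscape theorem which needs no wide layer, no fully connected hidden layer and no pyramidal shape.
We then show that zero-loss minima exist for all targets at asymptotically the same number of parameters.
The earlier exact interpolation results for deep networks that we know of lose at least a constant factor, even without weight sharing.
The proofs are given in the appendix.

\section{Deep Convolutional Neural Networks}\label{sec:cnn}
Let $x_1,\ldots,x_N\in\RR^d$ be the training inputs and $Y\in\RR^{N\times m}$ the targets, and write $[n]=\{1,\ldots,n\}$.
The network has layers $k=1,\ldots,L$ with $L\ge2$.
Layer $k$ has $T_k$ channels and $P_k$ positions. Its neurons are the pairs $(p,t)\in[P_k]\times[T_k]$, and its width is $n_k=P_kT_k$.
We denote its output on the input $x$ by $f_k(x)\in\RR^{n_k}$.

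Each position reads a patch of the layer below.
In the first layer, the patch $f_0^p(x)=x^p$ is a fixed list of $l_1\ge 1$ coordinates of $x$.
For $k\ge2$, position $p$ has a \emph{window}, which is a list of $\kappa_k$ distinct positions of layer $k-1$.
We write $\pi_k(p)$ for its first entry.
The patch $f_{k-1}^p(x)$ consists of all channels at these positions, so it has length $l_k=\kappa_kT_{k-1}$.

\begin{definition}[Convolutional layer]
Layer $k$ has filters $W_k=[w_k^1,\ldots,w_k^{T_k}]\in\RR^{l_k\times T_k}$ and biases $b_k\in\RR^{n_k}$. Its pre-activations are
\[
 g_k(x)_{p,t}=\inner{w_k^t,f_{k-1}^p(x)}+(b_k)_{p,t}.
\]
Its output is $f_k=\sigma(g_k)$ for $k<L$, with $\sigma$ applied entrywise, and $f_L=g_L$.
\end{definition}

As in \citet{NH18}, filters are shared between positions and each neuron has its own bias.
We write $U_k$ for the matrix, linear in $W_k$, with $g_k=U_k^Tf_{k-1}+b_k$.
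The following is assumed throughout.

\begin{assumption}[Convolutional structure]\label{ass:conv}
For $k\ge2$ the windows of layer $k$ cover $[P_{k-1}]$ and the map $\pi_k$ is injective. Moreover, $P_L=1$ and $T_L=m$.
\end{assumption}

This holds for the usual unpadded convolutions, in any dimension and with any stride for which the windows cover the layer.
Fully connected layers are the case $P_k=1$.
The model of \citet{NH18} also admits irregular patches, such as patches which omit channels. We do not treat these.

Let $\theta_k=(W_k,b_k)$ and $\theta=(\theta_1,\ldots,\theta_L)\in\RR^D$. We use the two counts
\[
 D=\sum_{k=1}^LT_k(l_k+P_k),\qquad D_*=D-(l_1-1)T_1 .
\]
Finally, let $F(\theta)\in\RR^{N\times m}$ have the rows $f_L(x_i)^T$, let $J(\theta)\in\RR^{mN\times D}$ be the Jacobian of $F$, and put
\[
 \Reg=\{\theta\in\RR^D:\ \rank J(\theta)=mN\}.
\]
This set depends on the inputs and not on the targets.

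\section{CNNs Produce Independent Features and Fit Arbitrary Targets}\label{sec:features}
We begin with the assumptions on the data and the activation function.

\begin{assumption}[Training data]\label{ass:data}
For every $p\in[P_1]$ and all $i\ne j$ one has $x_i^p\ne x_j^p$.
\end{assumption}

This is weaker than the assumption of \citet{NH18}, which also compares patches at different positions.
For fully connected networks it says only that the inputs are distinct. In particular, they may lie on a line.

\begin{assumption}[Activation function]\label{ass:act}
The function $\sigma$ is real analytic, $\sigma''$ is integrable on $\RR$, the limit $\sigma(-\infty)$ is finite, and one of the following holds:
\begin{itemize}
\item the limit $\sigma(+\infty)$ is finite and differs from $\sigma(-\infty)$;
\item the limit $\sigma'(+\infty)$ is nonzero.
\end{itemize}
\end{assumption}

The sigmoid $\varsigma(t)=1/(1+e^{-t})$, tanh, erf and arctan are of the first kind.
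The softplus $\log(1+e^t)$, GELU and SiLU are of the second kind.

Backpropagation uses two numbers for each neuron and sample, the value $\sigma(g)$ and the slope $\sigma'(g)$.
We call this pair the \emph{state}. All states lie in the set
\[
 V_\sigma=\{(s,s(1-s)):s\in\RR\}\ \text{ for the sigmoid},\qquad V_\sigma=\RR^2\ \text{ for the softplus}.
\]
Our first result says that above the first layer the states satisfy no further polynomial relation.

\begin{theorem}[Algebraically Independent Features]\label{thm:indep}
Let Assumption~\ref{ass:data} hold and let $\sigma$ be the sigmoid or the softplus.
Introduce variables $(s_{khi},e_{khi})$ for every layer $2\le k\le L-1$, every neuron $h$ of that layer and every $i\in[N]$.
Let $Q(\theta,s,e)$ be a polynomial in $(\theta_2,\ldots,\theta_L,s,e)$ whose coefficients are continuous functions of $\theta_1$.
Suppose that $Q$ vanishes for all $\theta$ under the substitution
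\[
 s_{khi}=\sigma(g_k(x_i)_h),\qquad e_{khi}=\sigma'(g_k(x_i)_h).
\]
Then $Q(\theta,s,e)=0$ for all $\theta$ and every choice of the pairs $(s_{khi},e_{khi})\in V_\sigma$.
\end{theorem}

\citet{NH18} obtain linearly independent feature vectors, which is possible only at a layer of width at least $N$.
Theorem~\ref{thm:indep} has no condition on the width.
\citet{SC16} make the slopes independent by multiplying them with random noise, and deduce a full rank Jacobian.
The theorem shows that, for rank computations, sigmoid and softplus networks have this freedom without noise.
Its proof uses an elementary case of the functional transcendence of the exponential \citep{Ax71}.
It also uses the complex singularities of $\sigma$, a tool which goes back to work on identifiability \citep{Fefferman94} and is central in \citet{GT26}.

We turn to exact interpolation. Let $T_{\min}$ and $T_{\max}$ be the smallest and the largest of $T_1,\ldots,T_{L-1}$, and put
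\[
 \rho=\big\lceil\sqrt{T_{\max}/m}\,\big\rceil,\qquad \tau=(m+8)(\rho+1).
\]

\begin{theorem}[Finite Sample Expressivity]\label{thm:fit}
Let Assumptions~\ref{ass:data} and~\ref{ass:act} hold, let $L\ge4$, and suppose that
\begin{equation}\label{eq:fit}
 mN\le\Big(1-\frac{3\tau}{T_{\min}}\Big)\sum_{k=2}^{L-1}l_kT_k .
\end{equation}
Then for every $Y\in\RR^{N\times m}$ there is $\theta\in\Reg$ with $F(\theta)=Y$.
\end{theorem}

The bound is asymptotically optimal.
Fix $m$, the depth, the input patches and the windows, and let the numbers of channels grow with $T_{\max}=o(T_{\min}^2)$.
Then $\tau/T_{\min}\to0$, and the sum in \eqref{eq:fit} is $(1-O(1/T_{\min}))D$.
Thus $(1-o(1))D/m$ samples can always be fitted.
If $N>D/m$, the image of the smooth map $F$ is a null set, whatever the inputs are.

For CNNs, \citet{NH18} prove interpolation from a layer with $N$ neurons, and \citet{Dirksen26} study memorization by invariant architectures.
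The closest parameter counts concern fully connected networks.
\citet{Yun19} reach the leading constant one for hard-tanh networks with two hidden layers.
In deeper networks they use disjoint pairs of adjacent layers, which at constant width and large depth hold about half of the weights.
\citet{Yamasaki93} announced about a quarter of the weights for sigmoid networks and inputs in general position.
\citet{Madden24} allows more general activations than we do, but needs generic inputs and about $2mN$ weights in a single matrix.
For finite label sets and separated inputs far fewer parameters can suffice \citep{Vardi22}. Our lower bounds concern real targets.

\citet{Madden24} places the minimal number of neurons between $\sqrt{2mN}$ and $2\sqrt{2mN}$ to leading order.
For our activations this gap can now be closed.

\begin{corollary}[Minimal Number of Neurons]\label{cor:neurons}
Fix $d$, $m$ and an activation satisfying Assumption~\ref{ass:act}.
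For any $N$ distinct inputs, the smallest number of hidden neurons of a fully connected architecture which fits all real targets is $(2+o(1))\sqrt{mN}$.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:fit} with $L=4$, $T_2=T_3=T$ and $T_1=\lceil T^{2/3}\rceil$.
For the lower bound, consider a network with $n$ hidden neurons.
Every weight between hidden layers joins an odd layer to an even one, so $mN\le D\le n^2/4+(d+m+1)n+m$.
\end{proof}

\section{Optimization Landscape at the Parameter Threshold}\label{sec:landscape}
We consider the loss $\Phi(\theta)=\frac12\|F(\theta)-Y\|_F^2$.
The next lemma shows that $\Reg$ is the largest set on which a statement of the type proved by \citet{NH18} can hold for all targets.

\begin{lemma}\label{lem:dichotomy}
Let $\sigma$ be real analytic.
\begin{enumerate}
\item A point $\theta$ lies in $\Reg$ if and only if there is no $Y$ for which $\theta$ is a critical point of $\Phi$ with positive loss.
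\item The set $\Reg$ is open. If it is nonempty, its complement has Lebesgue measure zero.
If it is empty, then almost every $\theta$ is a local minimum with positive loss for some $Y$.
\end{enumerate}
\end{lemma}

Put $r_k=\lfloor T_k/m\rfloor$ if $T_j\ge m$ for all $j>k$, and $r_k=0$ otherwise. We define the \emph{capacity} of the architecture as
\begin{equation}\label{eq:capacity}
 C=r_1(1+P_1)+\sum_{k=2}^Lr_k(l_k+P_k).
\end{equation}
If $m$ divides every $T_k$, then $mC=D_*$. This is always the case for $m=1$.
Let $C'$ be the capacity after each hidden $T_k$ is replaced by $\lfloor T_k/2\rfloor$, with $C'=0$ if $T_{\min}=1$.
The following is our main result.

\begin{theorem}[Loss Surface of CNNs]\label{thm:main}
Let Assumption~\ref{ass:data} hold and let $\sigma$ be the sigmoid, tanh or softplus.
\begin{enumerate}
\item If $N\le C$, then the complement of $\Reg$ has measure zero.
For every $Y$, every critical point in $\Reg$ is a global minimum with $\Phi=0$.
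\item If $N\le C'$, then for every $Y$ the points of $\Reg$ with $\Phi=0$ form a nonempty analytic manifold of dimension $D-mN$.
\item If $mN>D_*$, then $\Reg$ is empty for the inputs $x_i=(i,\ldots,i)$, which satisfy Assumption~\ref{ass:data}.
\end{enumerate}
The conclusions of the first two statements also hold under the hypotheses of Theorem~\ref{thm:fit}, for every activation allowed there.
\end{theorem}

When $m$ divides the numbers of channels, the threshold is therefore exact:
\[
 \Reg\text{ has full measure for every admissible training set of size }N\quad\Longleftrightarrow\quad mN\le D_* .
\]
The dimension in the second statement is the familiar one \citep{Cooper21}. The point is that the manifold is nonempty for every $Y$.

We compare this with Theorem~4.5 of \citet{NH18}, for the architectures and activations considered here.
Their hypotheses give $r_{k+1}\ge1$ and $l_{k+1}=n_k\ge N$, so a single term of \eqref{eq:capacity} already exceeds $N$.
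They work in the set $S_k$ where the $N$ feature vectors of layer $k$ are linearly independent and $U_{k+2},\ldots,U_L$ have full rank.
By their Theorem~4.4 and Lemma~\ref{lem:dichotomy}, this set is contained in $\Reg$ when layer $k+1$ is fully connected.
Theorem~\ref{thm:main} also applies when no layer is wide.
For example, let $N=60000$ and $m=10$.
Two $3\times3$ convolutions with $80$ channels on $28\times28$ images have widths $54080$ and $46080$, and $C=61865$.
A fully connected network with eleven hidden layers of width $250$ has $C>62750$.

We can now answer the question whether layer $k+1$ may be convolutional. With the original set $S_k$ the answer is negative.

\begin{proposition}\label{prop:counter}
Let $\sigma$ be differentiable, $k=L-2\ge1$, $T_{k+1}\ge m$ and $P_{k+1}>l_{k+1}$, and suppose that the rows of $Y$ are not all equal.
Then every choice of $\theta_1,\ldots,\theta_k$ extends to a critical point with $\Phi>0$ and $\rank U_L=m$.
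In particular, if $S_k$ is nonempty, it contains a critical point with positive loss.
\end{proposition}

With $\Reg$ in place of $S_k$ the answer is positive, as one sees by keeping only the term $r_kP_k$ in \eqref{eq:capacity}.

\begin{corollary}[Wide Layer Followed by Convolutions]\label{cor:wide}
In the setting of Theorem~\ref{thm:main}, let $k$ be a hidden layer with $\lfloor T_k/m\rfloor P_k\ge N$, and let $T_j\ge m$ for all $j>k$.
Then the first conclusion of that theorem holds.
If $\lfloor T_k/(2m)\rfloor P_k\ge N$ and $T_{\min}\ge2m$, the second holds as well.
\end{corollary}

For $m=1$ the first condition is just $n_k\ge N$. In general the factor $m$ cannot be removed.
To see this, take $L=3$, $T_1=T_2=m$, $P_1=q^2$, and $q$ disjoint windows of size $q$ in the second layer.
Then $D_*=(1+o(1))n_1$ as $q\to\infty$, so the third statement of Theorem~\ref{thm:main} forces $n_1\ge(1-o(1))mN$.

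\section{Conclusion}
We have shown that a parameter count decides whether the critical points of a CNN with positive loss are confined to a null set independent of the targets.
Asymptotically, the same count decides whether all targets can be fitted.
The results are qualitative. They do not bound the smallest singular value of the Jacobian or the size of the interpolating weights,
and they do not exclude bad local minima outside $\Reg$, which can exist \citep{Ding22}.
It remains open whether the exact threshold holds for all activations in Assumption~\ref{ass:act},
and what happens with max-pooling or with biases shared between positions.

\appendix

\section{Tools}
We use repeatedly that a real analytic function on $\RR^n$ either vanishes identically or is nonzero almost everywhere \citep{Mityagin15}.
By Assumption~\ref{ass:data} we can fix $a\in\RR^{l_1}$ such that, for each $p$, the numbers
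\[
 c_i^p=\inner{a,x_i^p},\qquad i\in[N],
\]
are distinct. A training set can always be enlarged so that Assumption~\ref{ass:data} still holds.
When we do this, $a$ is chosen afterwards.

\begin{lemma}\label{lem:shift}
Let $\sigma$ satisfy Assumption~\ref{ass:act}, let $\psi\in\{\sigma,\sigma'\}$, and let $c_1,\ldots,c_n\in\RR$ be distinct.
Put $\gamma(\beta)=(\psi(c_i+\beta))_{i\in[n]}$.
\begin{enumerate}
\item If $\inner{v,\gamma(\beta)}$ is constant in $\beta$, then $v=0$.
\item For every proper subspace $V\subset\RR^n$ there is $\beta$ with $\gamma(\beta)\notin V$.
\item If $V$ has codimension at least two, there is $\beta$ such that $\gamma(\beta)$ and $\gamma'(\beta)$ are linearly independent modulo $V$.
\end{enumerate}
Consequently, consider a square matrix whose columns have the form $\gamma(\beta)$, each with its own distinct numbers $c_i$ and its own shift $\beta$,
except possibly for one column of ones. This matrix is invertible for almost all shifts.
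\end{lemma}
\begin{proof}
In the first claim, differentiation gives $\sum_iv_i\sigma''(c_i+\beta)=0$ for all $\beta$.
Since $\sigma$ is not affine, the Fourier transform of $\sigma''$ is continuous and nonzero on some interval.
On that interval $\sum_iv_ie^{\ii c_i\omega}=0$, and hence $v=0$.
The second claim follows by taking $v\perp V$.

For the third claim, let $\bar\gamma$ be the image of $\gamma$ in $\RR^n/V$. By the second claim it spans this quotient.
If $\bar\gamma$ and $\bar\gamma'$ were always dependent, then $\bar\gamma$ would stay in a fixed line on an interval where it is nonzero.
By analyticity it would stay in that line everywhere, a contradiction.

For the last claim, choose the shifts one at a time using the second claim.
The determinant is then an analytic function of the shifts which is not identically zero.
\end{proof}

\begin{lemma}\label{lem:wronski}
Let $\varphi_1,\ldots,\varphi_n$ be linearly independent real analytic functions on $\RR$, and let $c_1,\ldots,c_n$ be distinct.
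Then there are $c_0\in\RR$ and $\varepsilon\ne0$ with $\det[\varphi_j(c_0+\varepsilon c_i)]_{i,j}\ne0$.
\end{lemma}
\begin{proof}
The Wronskian $\mathrm{Wr}$ of linearly independent analytic functions is not identically zero \citep{Bocher00}.
Choose $c_0$ with $\mathrm{Wr}(c_0)\ne0$.
Passing to divided differences in the rows shows that the determinant, divided by $\prod_{i<j}\varepsilon(c_j-c_i)$,
tends to $\mathrm{Wr}(c_0)/\prod_{j=0}^{n-1}j!$ as $\varepsilon\to0$.
\end{proof}

A zero of a map $\RR^n\to\RR^n$ is called \emph{nondegenerate} if the Jacobian there is invertible.

\begin{lemma}\label{lem:stable}
If $\Psi_\nu\to\Psi$ in $C^1$ on a neighborhood of a nondegenerate zero $\xi^*$ of $\Psi$, then $\Psi_\nu$ has a nondegenerate zero for all large $\nu$.
\end{lemma}
\begin{proof}
On a small closed ball around $\xi^*$ and for large $\nu$, the map $\xi\mapsto\xi-\Psi'(\xi^*)^{-1}\Psi_\nu(\xi)$
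has derivative of norm at most $1/2$ and sends the ball into itself. Its fixed point is the required zero.
\end{proof}

\begin{lemma}\label{lem:scale}
If $F(\theta)=0$ for some $\theta\in\Reg$, then $F(\Reg)=\RR^{N\times m}$.
\end{lemma}
\begin{proof}
Since $F$ is a submersion on $\Reg$, the set $F(\Reg)$ contains a neighborhood of $0$.
Multiplying $\theta_L$ by $\lambda\ne0$ is an invertible linear map of $\RR^D$ which multiplies $F$ by $\lambda$, and so it preserves $\Reg$.
Thus $F(\Reg)$ is invariant under scaling.
\end{proof}
This scaling argument is also used by \citet{Zhang21} and \citet{MT24}.

\section{Proof of Theorem \ref{thm:indep}}
We first treat a single layer.

\begin{lemma}\label{lem:onelayer}
Let $\sigma$ be the sigmoid or the softplus.
Let $\lambda=(\lambda_1,\ldots,\lambda_n)$ be real linear forms on $\RR^q$ which are linearly independent over $\QQ$.
If a polynomial $Q$ satisfies $Q(y,\sigma(\lambda(y)),\sigma'(\lambda(y)))=0$ for all $y\in\RR^q$,
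then $Q(y,s,e)=0$ whenever $y\in\RR^q$ and all $(s_j,e_j)\in V_\sigma$.
\end{lemma}
\begin{proof}
For almost every $y$ the numbers $\mu_j=\lambda_j(y)$ are linearly independent over $\QQ$.
By continuity it suffices to treat such $y$. Put $\tilde Q(z,s,e)=Q(zy,s,e)$ for $z\in\RR$.

We claim that a polynomial $Q_0(z,u)$ with $Q_0(z,\varsigma(\mu z))=0$ for all real $z$ is zero.
Otherwise, substituting $u_j=E_j/(1+E_j)$ and clearing denominators gives a nonzero polynomial $\sum_\nu p_\nu(z)E^\nu$
with $\sum_\nu p_\nu(z)e^{\inner{\nu,\mu}z}=0$ for all $z$.
This is impossible, because the exponents $\inner{\nu,\mu}$ are distinct and distinct exponentials are linearly independent over the polynomials.

\underline{Case 1}: $\sigma$ is the sigmoid.
Apply the claim to $Q_0(z,s)=\tilde Q(z,s,(s_j(1-s_j))_j)$ and set $z=1$.

\underline{Case 2}: $\sigma$ is the softplus, so that $\sigma'=\varsigma$.
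The function $\sigma(\mu_jz)$ is a primitive of $\mu_j\varsigma(\mu_jz)$.
The latter is meromorphic on $\mathbb{C}$, with simple poles of residue one at the points of $\ii\pi(2\ZZ+1)/\mu_j$.
These sets are disjoint for different $j$, since the ratios of the $\mu_j$ are irrational.
Given $z\in\RR$ and $\nu\in\ZZ^n$, take a loop based at $z$ which, for each $j$, winds $\nu_j$ times around one pole of the $j$-th set,
and which winds around no other pole. Analytic continuation along this loop gives
\[
 \tilde Q\big(z,\ \sigma(\mu z)+2\pi\ii\nu,\ \varsigma(\mu z)\big)=0 .
\]
As this holds for all $\nu\in\ZZ^n$, the polynomial $s\mapsto\tilde Q(z,s,\varsigma(\mu z))$ is zero.
Applying the claim to each of its coefficients gives $\tilde Q=0$. Now set $z=1$.
\end{proof}

\begin{lemma}\label{lem:rational}
Under the hypotheses of Theorem~\ref{thm:indep}, let $1\le k\le L-1$.
For almost every $(\theta_1,\ldots,\theta_k)$ the $Nn_k$ numbers $f_k(x_i)_h$ are linearly independent over $\QQ$.
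\end{lemma}
\begin{proof}
If the patches at each position distinguish the samples, then so do the pre-activations of every neuron, for almost all filters.
Since $\sigma$ is injective, the same then holds for the patches of the next layer.
By induction there are parameters for which $g_k(x_1)_h,\ldots,g_k(x_N)_h$ are distinct for every $h$.

Suppose that $\sum_{h,i}v_{hi}f_k(x_i)_h$ vanishes for all parameters.
Starting from the parameters just found, vary only $(b_k)_h$. Lemma~\ref{lem:shift} gives $v_{hi}=0$ for all $i$.
Thus each of the countably many nontrivial rational combinations is nonzero almost everywhere.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:indep}.}
Let $(\mathrm{H}_k)$ be the statement that $Q$ vanishes for all $\theta$ when layers $2,\ldots,k$ carry their true states
and layers $k+1,\ldots,L-1$ carry arbitrary states in $V_\sigma$.
The hypothesis is $(\mathrm{H}_{L-1})$ and the conclusion is $(\mathrm{H}_1)$.

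Assume $(\mathrm{H}_k)$ for some $k\ge2$. Fix the parameters and the states above layer $k$.
Fix also $(\theta_1,\ldots,\theta_{k-1})$ as in Lemma~\ref{lem:rational} for layer $k-1$. This fixes the true states below layer $k$.
The pre-activations $g_k(x_i)_{p,t}$ are now linear forms in $\theta_k$.
Suppose that $\sum_{p,t,i}v_{pti}\,g_k(x_i)_{p,t}$ is the zero form, with rational $v_{pti}$.
Consider the entry of $w_k^t$ which reads channel $1$ at the first position of the window. Its coefficient is
\[
 \sum_{p,i}v_{pti}\,f_{k-1}(x_i)_{\pi_k(p),1}=0 .
\]
Since $\pi_k$ is injective, Lemma~\ref{lem:rational} gives $v=0$.
So Lemma~\ref{lem:onelayer} applies with $y=\theta_k$, and the states of layer $k$ may be replaced by arbitrary elements of $V_\sigma$.
This proves $(\mathrm{H}_{k-1})$ for almost every $(\theta_1,\ldots,\theta_{k-1})$, and by continuity for all. \qed

\section{Proof of Theorem \ref{thm:fit}}
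By Lemma~\ref{lem:scale} it suffices to find $\theta\in\Reg$ with $F(\theta)=0$.
We first do this in an auxiliary network which has identity and step channels, and then return to the original architecture.
Splitting the samples into groups selected by threshold neurons is an idea of \citet{Huang03}.
Carrying an input code and partial outputs through the layers follows \citet{Yun19}.
Two further devices remove the constant-factor loss.
Groups have two-part addresses, so that $O(\rho)$ channels select among $\rho^2$ groups.
In addition, a channel which stores one group also serves as a feature for the groups of the next layer.

Subtracting a constant from $\sigma$ can be absorbed in the biases, so we assume $\sigma(-\infty)=0$.
The limit $\sigma'(-\infty)$ exists because $\sigma''$ is integrable, and it must then be zero.
Fix $\eta$ with $\sigma'(\eta)\ne0$ and put $y_0=\sigma(\eta)$.
Fix $\delta>0$ such that every number within distance $\delta$ of $y_0$ has a preimage under $\sigma$ at which $\sigma'\ne0$.

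\paragraph{Step 1: Groups of samples.}
Condition \eqref{eq:fit} implies $T_{\min}>3\tau$.
Put $\bar T_k=T_k-\tau$ and $G_k=\lfloor \bar T_k/m\rfloor$, so that $1\le G_k\le\rho^2$. Since $m\le\tau$, for $2\le k\le L-1$ we have
\[
 m\,G_k\,\kappa_k\bar T_{k-1}\ \ge\ \kappa_k(T_k-2\tau)(T_{k-1}-\tau)\ \ge\ (1-3\tau/T_{\min})\,l_kT_k .
\]
After adding samples we may therefore assume $N=\sum_{k=2}^{L-1}G_k\kappa_k\bar T_{k-1}$.

Define the \emph{active positions} by $p_L=1$ and $p_{k-1}=\pi_k(p_k)$.
Since $\pi_k$ is injective, it sends inactive positions to inactive positions.
Order the samples so that $c_i:=c_i^{p_1}$ is increasing.
Split $[N]$ into consecutive \emph{blocks} $B_2,\ldots,B_{L-1}$, where $B_k$ consists of $G_k$ consecutive \emph{groups} of size $\kappa_k\bar T_{k-1}$.
Write $B_{>k}$ for the union of the later blocks.
Label the groups of $B_k$ by the first $G_k$ pairs $(u,v)\in[\rho]^2$ in lexicographic order.
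Let $I_{k,u}$ be the union of the groups with first label $u$, which is an interval, and let $I'_{k,v}$ be the union of those with second label $v$.
Some of these sets may be empty.

\paragraph{Step 2: The auxiliary network.}
Each channel uses the identity, $\sigma$, or the step function $H=\one_{(0,\infty)}$.
A $\sigma$-channel may also be \emph{restricted} to a set of samples.
This means that its value at the active position is replaced by $0$ for all other samples.
Hidden layer $k$ has $\bar T_k$ \emph{working} $\sigma$-channels.
All other channels in layers $k\ge2$, and the output layer, read only the first position of each window.
The channels have the following roles.

\begin{itemize}
\item \emph{Code.} One identity channel has the value $c_i^p$ in layer $1$ and is copied upwards.
At every position it distinguishes the samples, and at the active position it equals $c_i$.

\item \emph{Spare.} One $\sigma$-channel in each hidden layer has the pre-activation of the code channel plus a free bias $\alpha_p$.
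It is read only by working channels of the next layer.

\item \emph{Steps.} These are $H$-channels. At inactive positions their biases make the argument negative, so they vanish there.

The \emph{coarse steps} of block $k$ have the active values $H(c_i-t)$, where $t$ runs over at most $\rho+1$ thresholds delimiting the intervals $I_{k,u}$.
Together with the constants they span the indicators of $I_{k,u}$, $B_k$ and $B_{>k}$.

The \emph{fine steps} of block $k$ are the indicators of $I'_{k,v}\cup\dots\cup I'_{k,\rho}$ for $v\in[\rho]$. They span the indicators of the sets $I'_{k,v}$.
Each equals $H(c_i-t(i))$ for a function $t$ which is constant on every $I_{k,u}$ and on the complement of $B_k$.
It can thus be computed by one channel if the previous layer holds the coarse steps of block $k$.
All thresholds are chosen so that no argument of $H$ is zero.

Layer $k$ holds the coarse steps of blocks $k+1$ and $k+2$ and, if $k\ge2$, the fine steps of block $k+1$, as far as these blocks exist.
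Layer $2$ also holds the fine steps of block $2$. Hence each layer has at most $4\rho+2$ step channels.

\item \emph{Memories.} For each group $\Gamma\subset B_k$ with label $(u,v)$ and each $j\in[m]$, we designate a different working channel of layer $k$.
It is restricted to $\Gamma\cup B_{>k}$ if $k\ge3$, and to $I_{2,u}\cup B_{>2}$ if $k=2$.
We denote its active value on sample $i$ by $\mem_{\Gamma,j}(i)$.

\item \emph{Gates.} For each $v\in[\rho]$ and $j\in[m]$, layer $3$ has one further $\sigma$-channel, restricted to $I'_{2,v}$.
Its active pre-activation is $\eta-y_0+\sum_\Gamma\mem_{\Gamma,j}(i)$, where $\Gamma$ runs over the groups in $I'_{2,v}$.
We denote its active value by $\gate_{v,j}(i)$. Here we use $L\ge4$.

\item \emph{Sums.} Each of the layers $4,\ldots,L-1$ has $m$ identity channels which carry partial sums, so that the output is
\[
 \hat F_{ij}=-y_0+\sum_{v=1}^\rho\gate_{v,j}(i)+\sum_{k=3}^{L-1}\sum_{\Gamma\subset B_k}\mem_{\Gamma,j}(i).
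\]
\end{itemize}

Let $i\in\Gamma\subset B_k$, and let $g$ be the active pre-activation of the memory $(\Gamma,j)$ on sample $i$. The restrictions give
\begin{equation}\label{eq:aux}
 \hat F_{ij}=\begin{cases}\sigma\big(\eta-y_0+\sigma(g)\big)-y_0,&k=2,\\ \sigma(g)-y_0+E_{ij},&k\ge3,\end{cases}
 \qquad\text{where } E_{ij}=\sum_{3\le k'<k}\ \sum_{\Gamma'\subset B_{k'}}\mem_{\Gamma',j}(i).
\end{equation}

\paragraph{Step 3: Choice of the working channels.}
Every working channel has its own shifts $\beta_p$, one for each position.
A working channel which is not a memory, and in particular each one in layer $1$, has the pre-activation of the code channel plus $\beta_p$.

Consider now a layer $k\ge2$. Let $z^p(i)\in\RR^{\kappa_k\bar T_{k-1}}$ be the part of its $p$-th patch formed by working channels,
and let $\phi_q(i)$ be the value of the spare channel of layer $k-1$ at position $q$.
A memory of layer $k$ has a vector $w$ and a scalar $\lambda$, both shared between positions, and the pre-activation
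\begin{equation}\label{eq:memory}
 \inner{w,z^p(i)}+\lambda\,\phi_{\pi_k(p)}(i)+\begin{cases}\beta_p\one_{B_{>k}}(i),&p=p_k,\\ \beta_p,&p\ne p_k.\end{cases}
\end{equation}
This respects weight sharing, because the step channels which supply $\one_{B_{>k}}$ vanish at inactive positions.
For a group $\Gamma\subset B_k$, let $Z_\Gamma$ be the square matrix with the rows $z^{p_k}(i)^T$, $i\in\Gamma$.

We choose the layers in increasing order. Before layer $k\ge2$ is chosen, the following will hold:
\begin{itemize}
\item[(a)] $Z_\Gamma$ is invertible for every group $\Gamma\subset B_k$;
\item[(b)] every memory of a layer $k'<k$ has active values of modulus less than $\delta/N$ on $B_{>k'}$.
\end{itemize}
For $k=2$, property (a) holds for almost all shifts of layer $1$ by Lemma~\ref{lem:shift}, and (b) is void.

Assume (a) and (b) for $k$, and consider a memory $(\Gamma,j)$ of layer $k$. We define $y\in\RR^\Gamma$ as follows.
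If $k=2$, put $y_i=\eta$. If $k\ge3$, then $|E_{ij}|<\delta$ by (b), and we choose $y_i$ with $\sigma(y_i)=y_0-E_{ij}$ and $\sigma'(y_i)\ne0$.
Set
\[
 w=Z_\Gamma^{-1}(y-\lambda\phi_\Gamma),\qquad\text{where }\phi_\Gamma=(\phi_{p_{k-1}}(i))_{i\in\Gamma}.
\]
The active pre-activation on $\Gamma$ is then $y$, so $\hat F_{ij}=0$ for $i\in\Gamma$ by \eqref{eq:aux}.
This holds for all values of $\lambda$, of the shifts $\beta$, and of the spare biases $\alpha$ in layer $k-1$.
These biases have not affected any earlier choice. If $k=L-1$, we set all these free quantities to zero.

If $k<L-1$, we use them to obtain (a) and (b) for $k+1$.
Take distinct $i,i'\in B_{k+1}$ and a position $p$, and put $q=\pi_k(p)$.
The difference of the values of \eqref{eq:memory} at $i$ and $i'$ does not depend on $\beta$, and it is affine in $\lambda$ with slope
\[
 \phi_q(i)-\phi_q(i')-\inner{Z_\Gamma^{-1}\phi_\Gamma,\ z^p(i)-z^p(i')}.
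\]
As a function of $\alpha_q$, the slope is a constant plus a linear combination of distinct translates of $\sigma$, one for each sample.
The translate belonging to $i$ has coefficient one, because $i\notin\Gamma$.
By Lemma~\ref{lem:shift} the slope is not identically zero.
We choose $\alpha$ so that all these finitely many slopes, for all memories of layer $k$, are nonzero.
We then choose each $\lambda$ so that all the differences are nonzero.

Now the pre-activation of every working neuron of layer $k$ distinguishes the samples of $B_{k+1}$.
On these samples the neuron has its own free shift and is unaffected by the restrictions.
By Lemma~\ref{lem:shift}, property (a) holds for $k+1$ for almost all shifts.
Since $\sigma(-\infty)=0$, property (b) holds whenever the shifts at the active position are sufficiently negative.
We choose shifts with both properties, which completes the induction.

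\paragraph{Step 4: The zero is nondegenerate.}
Let $\xi$ collect the vectors $w$ of all memories, and freeze all other parameters.
The dimension of $\xi$ is $\sum_kmG_k\kappa_k\bar T_{k-1}=mN$, and Step 3 gives a zero $\xi^*$ of $\xi\mapsto\hat F$.
Let $\Gamma\subset B_k$. By \eqref{eq:aux}, the outputs $(\hat F_{ij})_{i\in\Gamma}$ depend only on the memory $(\Gamma,j)$ and on layers below $k$.
The Jacobian is therefore block triangular.
At $\xi^*$ its diagonal blocks are $\sigma'(\eta)^2Z_\Gamma$ for $k=2$ and $\diag(\sigma'(y))Z_\Gamma$ for $k\ge3$. All of them are invertible.

\paragraph{Step 5: Return to the original architecture.}
We first remove the restrictions. For the memories with $k\ge3$, the memories with $k=2$ and the gates, respectively, put
\[
 \mu=2-\one_{I_{k,u}}-\one_{I'_{k,v}}-2\cdot\one_{B_{>k}},\qquad \mu=1-\one_{I_{2,u}}-\one_{B_{>2}},\qquad \mu=1-\one_{I'_{2,v}} .
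\]
In each case $\mu$ is zero on the set to which the channel is restricted and at least one elsewhere.
It lies in the span of the constants and the steps of the previous layer.
Instead of restricting the channel, we subtract $M\mu(i)$ from its active pre-activation.
This changes only its bias at the active position and its weights on step channels, so it adds nothing at inactive positions.
Since $\sigma$ and $\sigma'$ tend to zero at $-\infty$, the function $g\mapsto\sigma(g-M\mu(i))$ converges locally in $C^1$
to the restricted activation as $M\to\infty$.
Hence the output map converges in $C^1$ near $\xi^*$.
By Lemma~\ref{lem:stable} we can fix a finite $M$ for which it has a nondegenerate zero.

Next we replace the identity by
\[
 g\mapsto\frac{\sigma(\eta+\varepsilon g)-\sigma(\eta)}{\varepsilon\sigma'(\eta)},
\]
and, according to the case in Assumption~\ref{ass:act}, we replace $H$ by
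\[
 g\mapsto\frac{\sigma(g/\varepsilon)}{\sigma(+\infty)}\qquad\text{or}\qquad
 g\mapsto\frac{\sigma(g/\varepsilon+1)-\sigma(g/\varepsilon)}{\sigma'(+\infty)} .
\]
As $\varepsilon\downarrow0$, the first map converges to the identity locally in $C^1$, and the replacement of $H$ converges to $H$ locally uniformly away from zero.
The step channels read only the input, code channels and step channels, so their values do not depend on $\xi$. Their limiting arguments are nonzero.
By induction over the layers, the output map again converges locally in $C^1$.
We fix $\varepsilon>0$ for which it has a nondegenerate zero.

Each channel is now an affine combination of at most two $\sigma$-channels, with coefficients which do not depend on the position.
These coefficients can be absorbed in the filters and biases of the next layer.
Besides the working channels, a layer needs at most
\[
 1+1+2(4\rho+2)+m\rho+m\le\tau
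\]
channels. Unused channels receive zero outgoing weights.
The output map thus has the form $\xi\mapsto F(\theta(\xi))$ for an affine map $\theta(\cdot)$ into the parameter space of the given CNN.
At its nondegenerate zero we have $F=0$ and, by the chain rule, $\rank J=mN$. Both properties persist when the added samples are removed. \qed

\section{Proof of Lemma \ref{lem:dichotomy}}
Regard $F-Y$ as a vector. Then $\nabla\Phi=J^T(F-Y)$.
So $\theta$ is a critical point with positive loss for some $Y$ exactly when $J(\theta)^T$ has a nontrivial kernel. This is the first claim.

The minors of $J$ are analytic. Hence $J$ attains its maximal rank $r$ on an open set whose complement has measure zero.
If $r=mN$, this set is $\Reg$. If $r<mN$, then $\Reg$ is empty.
In that case the constant rank theorem shows that each $\theta$ with $\rank J(\theta)=r$ has a neighborhood
whose image is an embedded smooth submanifold of dimension $r$.
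Let $v\ne0$ be a sufficiently short normal vector at $F(\theta)$.
Then $F(\theta)$ locally minimizes the distance from this submanifold to $Y=F(\theta)+v$.
Thus $\theta$ is a local minimum with loss $\|v\|^2/2>0$. \qed

\section{Proof of Theorem \ref{thm:main}}
The identity $\tanh(t)=2\varsigma(2t)-1$ turns a tanh network into a sigmoid network by an invertible linear change of parameters.
So we assume that $\sigma$ is the sigmoid or the softplus.

\subsection*{First statement}
After adding samples we may assume $N=C$. By Lemma~\ref{lem:dichotomy} it suffices to show that $\Reg$ is nonempty.

\paragraph{Step 1: Free states.}
Let $s_k^i$ and $e_k^i$ be the vectors of values and slopes of layer $k$ on sample $i$, with $s_0^i=x_i$.
Define $\Delta_k^i\in\RR^{m\times n_k}$ by $\Delta_L^i=I_m$ and $\Delta_k^i=\Delta_{k+1}^iU_{k+1}^T\diag(e_k^i)$.
By the chain rule, the $m$ rows of $J$ which belong to sample $i$ are given by
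\begin{equation}\label{eq:backprop}
 \frac{\partial f_L(x_i)}{\partial(b_k)_{p,t}}=(\Delta_k^i)_{:,(p,t)},\qquad
 \frac{\partial f_L(x_i)}{\partial w_k^t}=\sum_{p}(\Delta_k^i)_{:,(p,t)}\,(s_{k-1}^{i,p})^T,
\end{equation}
where $s_{k-1}^{i,p}$ is the $p$-th patch of $s_{k-1}^i$.
Let $\tilde J(\theta,s,e)$ be the matrix given by the same formulas when the states of layers $2,\ldots,L-1$ are free variables.
Layer $1$ keeps its true states.
Every minor of $\tilde J$ is a polynomial of the type in Theorem~\ref{thm:indep}.
If $\Reg$ were empty, all minors of order $mN$ would thus vanish for all $\theta$ and all states in $V_\sigma$.
So it suffices to find parameters and states with $\rank\tilde J=mN$. We use only the states
\[
 \textsf{zero}=(0,0),\qquad\textsf{one}=(1,0),\qquad\textsf{open}=(\tfrac12,\tfrac14),
\]
which lie in $V_\sigma$ for both activations.

\paragraph{Step 2: Bundles.}
For $2\le k\le L$ and $j\in[r_k]$, the \emph{bundle} $(k,j)$ consists of the filters $(j-1)m+1,\ldots,jm$ of layer $k$.
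We will assign every sample to a bundle $(k,j)$ and a position $p\in[P_k]$.
For this sample, all neurons in hidden layers above $k$ are \textsf{open}.
If $k<L$, so are the $m$ neurons of the bundle at position $p$.
All other free states are \textsf{zero}, with one exception in Step 3.

Then $\Delta_k^i$ vanishes outside the columns of these $m$ neurons.
On them it equals an $m\times m$ matrix $A_{k,j,p}$ whose entries are polynomials in $W_{k+1},\ldots,W_L$.
Its determinant is not identically zero. This is clear for $k=L$, where the matrix is $I_m$.
For $k<L$, all higher layers have at least $m$ channels, because $r_k\ge1$.
For $t\in[m]$, let filter $t$ of layer $k+1$ sum channel $(j-1)m+t$ over its window, and let filter $t$ of every later layer sum channel $t$ over its window.
Set the other filters of these layers to zero.
Since the windows cover each layer, $A_{k,j,p}$ is then diagonal with positive diagonal entries.

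\paragraph{Step 3: Layers $k\ge3$.}
The bundle $(k,j)$ receives $P_k+l_k$ samples. First, one sample is assigned to each position.
Then, for each $h\in[l_k]$, one more sample is assigned to position $1$.
For this sample the neuron of layer $k-1$ which forms entry $h$ of the first patch has the state \textsf{one}.

All these samples have $e_{k-1}^i=0$. Their rows therefore vanish on the parameters of all layers below $k$.
They also vanish on the other bundles of layer $k$.
Consider the square block formed by these rows and the $m(P_k+l_k)$ parameters of the bundle.
Let $\dot b_p\in\RR^m$ be a variation of its biases at position $p$, and $\dot w_h\in\RR^m$ a variation of entry $h$ of its filters.
By \eqref{eq:backprop}, the block maps these variations to
\[
 \big(A_{k,j,p}\,\dot b_p\big)_{p\in[P_k]},\qquad\big(A_{k,j,1}(\dot b_1+\dot w_h)\big)_{h\in[l_k]} .
\]
It is thus invertible whenever the matrices $A_{k,j,p}$ are.

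\paragraph{Step 4: Layers $1$ and $2$.}
If $r_2=0$, then $r_1=0$ and this step is void. Otherwise we attach to each filter $t$ of layer $2$ a set of channels of layer $1$, namely
\[
 K_t=\{t+\nu m:\ 0\le\nu<r_1\}\ \text{ for }t\le m,\qquad K_t=\emptyset\ \text{ for }t>m .
\]
These sets are disjoint.
Let $\Theta\subset\RR^D$ be the linear subspace on which every $w_2^t$ vanishes outside the channels in $K_t$.
We will evaluate $\tilde J$ at a point of $\Theta$, while still differentiating in all directions.
A filter $t\le mr_2$ \emph{owns} the following columns:
those of all entries of $w_2^t$, those of the biases $(b_2)_{p,t}$, and, for each $u\in K_t$,
those of the biases $(b_1)_{q,u}$ together with the derivative with respect to $w_1^u$ in the direction $a$.
The last column is a linear combination of columns of $\tilde J$, which is enough for a lower bound on the rank.

Fix a bundle $(2,j)$. Let $r$ be the common size of its sets $K_t$, so that $r=r_1$ for $j=1$ and $r=0$ otherwise.
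Let $\mathcal N_p$ be the set of positions which lie in window $p$ of layer $2$ and in no earlier window.
These sets partition $[P_1]$, and $|\mathcal N_1|=\kappa_2$.
We assign $1+l_2+r(\kappa_2+1)$ samples to position $1$ of the bundle, and $1+r|\mathcal N_p|$ samples to each position $p\ge2$.
Their total is $l_2+P_2+r(1+P_1)$, which is the number of columns owned by one filter of the bundle.
Together with Step 3, exactly $C$ samples have now been assigned.

Suppose that $A_{2,j,p}$ is invertible, and multiply the $m$ rows of each sample $i$ at position $p$ by its inverse.
On the parameters of layers $1$ and $2$, the new rows are the gradients of $g_2(x_i)_{p,t}$ for the filters $t$ of the bundle.
At a point of $\Theta$, the row of filter $t$ vanishes on the columns owned by any other filter.
We therefore obtain one square matrix for each filter $t$.
In it, assign the columns of $(b_2)_{p,t}$ and of $(b_1)_{q,u}$ with $q\in\mathcal N_p$ to position $p$, and all remaining columns to position $1$.
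A sample at position $p$ has zero entries in the columns of later positions. Hence the matrix is block triangular.
We show that no diagonal block has a determinant which vanishes identically on $\Theta$.
Write $g_{qu}(i)=g_1(x_i)_{q,u}$.

\underline{Case 1}: $p\ge2$.
The block has a column of ones and the columns $\sigma'(g_{qu}(i))$ for $q\in\mathcal N_p$ and $u\in K_t$.
Each of the latter is multiplied by an entry of $w_2^t$ which is free on $\Theta$.
Set these entries to one and take $w_1^u=a$. By Lemma~\ref{lem:shift} the block is invertible for almost all $b_1$.

\underline{Case 2}: $p=1$.
Let $w_{qu}$ be the entry of $w_2^t$ which reads the neuron $(q,u)$ of the first patch. With $q$ ranging over $\mathcal N_1$, the columns are
\[
 1,\qquad\sigma(g_{qu}(i))\ \ (u\in[T_1]),\qquad w_{qu}\,\sigma'(g_{qu}(i))\ \ (u\in K_t),\qquad
 \sum_{q}w_{qu}\,c_i^q\,\sigma'(g_{qu}(i))\ \ (u\in K_t).
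\]
Remove the factors $w_{qu}$ from the third family. It suffices to show that the remaining determinant is not identically zero.
Put $q_1=\pi_2(1)$. For $u\in K_t$ we evaluate it at $w_{q_1u}=1$ and $w_{qu}=0$ for $q\ne q_1$, and we take $w_1^u=\varepsilon a$ for all $u\in[T_1]$.
Then $g_{qu}(i)=\varepsilon c_i^q+(b_1)_{q,u}$, and the fourth family becomes $c_i^{q_1}\sigma'(g_{q_1u}(i))$.

We claim that the following $3r+1$ functions of $c\in\RR$ are linearly independent:
\begin{equation}\label{eq:triple}
 1,\qquad\sigma(c+u),\qquad\sigma'(c+u),\qquad c\,\sigma'(c+u)\qquad(u\in K_t).
\end{equation}
Indeed, differentiating a linear relation with coefficients $\alpha_0,\alpha_u,\beta_u,\gamma_u$ gives
\[
 \sum_{u\in K_t}\Big[(\alpha_u+\gamma_u)\,\sigma'(c+u)+(\beta_u+\gamma_uc)\,\sigma''(c+u)\Big]=0 .
\]
The function $\sigma'$ is meromorphic on $\mathbb C$, and its poles are the points of $\ii\pi(2\ZZ+1)$.
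At a point of $-u+\ii\pi(2\ZZ+1)$ only the summand with index $u$ can be singular, and $\sigma''$ has a pole of higher order than $\sigma'$.
So $\beta_u+\gamma_uc$ vanishes at all these points. This gives $\beta_u=\gamma_u=0$, then $\alpha_u=0$, and finally $\alpha_0=0$.

The block has at least $3r+1$ rows, because $l_2\ge r$ and $\kappa_2\ge1$.
Apply Lemma~\ref{lem:wronski} to the functions \eqref{eq:triple} and to the numbers $c_i^{q_1}$ of $3r+1$ of these rows.
With the resulting $\varepsilon\ne0$ and with $(b_1)_{q_1,u}=c_0+u$, the column of ones and the $3r$ columns of the neurons $(q_1,u)$, $u\in K_t$,
are linearly independent.
Every other neuron $(q,u)$ of the patch still has a free bias, and its pre-activations are distinct.
It contributes the column $\sigma(g_{qu}(i))$ and, if $u\in K_t$, also the derivative of this column with respect to the bias.
We add these neurons one at a time.
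Since the block is square, the span of the earlier columns always has codimension at least the number of new columns.
By the second and third claims of Lemma~\ref{lem:shift}, each bias can be chosen so that the columns stay independent.
This settles Case 2.

\paragraph{Step 5: Conclusion.}
The determinants of the matrices $A_{k,j,p}$ and of the blocks in Cases 1 and 2 are finitely many analytic functions on $\Theta$, none identically zero.
Choose a point of $\Theta$ at which all are nonzero.
Order the samples and the selected columns by layer, treating layers $1$ and $2$ together.
By Step 3 the resulting $mN\times mN$ matrix is block triangular, and by Steps 3 and 4 its diagonal blocks are invertible.
Thus $\rank\tilde J=mN$, and $\Reg$ is nonempty.

\subsection*{Remaining statements}
For the second statement we use the doubling argument of \citet{Bubeck20}, \citet{Zhang21} and \citet{MT24}.
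By the first statement, the network with $\lfloor T_k/2\rfloor$ hidden channels has parameters at which its Jacobian has rank $mN$.
Place two copies of it with these parameters on disjoint sets of channels, and let the output be their difference.
Then $F=0$, and the derivative with respect to the first copy has rank $mN$.
By Lemma~\ref{lem:scale}, the set $\Reg\cap F^{-1}(Y)$ is nonempty for every $Y$.
Since $F$ is an analytic submersion on $\Reg$, this set is an analytic manifold of dimension $D-mN$.

For the third statement, let $x_i=(i,\ldots,i)$.
Then $F$ depends on each filter $w_1^t$ only through the sum of its entries. Hence $\rank J\le D_*<mN$ everywhere.

Finally, under the hypotheses of Theorem~\ref{thm:fit}, the set $\Reg\cap F^{-1}(Y)$ is nonempty for every $Y$.
The first conclusion then follows from Lemma~\ref{lem:dichotomy}, and the second follows as above. \qed

\section{Proof of Proposition \ref{prop:counter}}
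Set $W_{L-1}=0$ and $b_{L-1}=0$, so that the output does not depend on the sample.
For any $W_L$, choose $b_L$ so that this output is the mean $\bar y$ of the rows of $Y$.
The residuals $R_{ij}=\bar y_j-Y_{ij}$ are not all zero, and they satisfy $\sum_iR_{ij}=0$ for every $j$.
The derivatives of the output with respect to $W_L$, $b_L$ and $b_{L-1}$ are the same for all samples, so the corresponding gradients of $\Phi$ vanish.
The gradients with respect to $\theta_1,\ldots,\theta_{L-2}$ vanish because $W_{L-1}=0$. It remains to consider
\[
 \nabla_{w_{L-1}^t}\Phi=\sigma'(0)\sum_{j=1}^m\sum_{p=1}^{P_{L-1}}(w_L^j)_{p,t}\,z_{j,p},
 \qquad\text{where } z_{j,p}=\sum_{i=1}^NR_{ij}\,f_{L-2}^p(x_i)\in\RR^{l_{L-1}}
\]
and $(w_L^j)_{p,t}$ is the weight from neuron $(p,t)$ to output $j$.
Since $P_{L-1}>l_{L-1}$, for each $j$ there is a nontrivial linear relation among the vectors $z_{j,p}$.
Use its coefficients as the weights $(w_L^j)_{p,j}$, and set $(w_L^j)_{p,t}=0$ for $t\ne j$.
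Then this gradient vanishes for every $t$.
The vectors $w_L^1,\ldots,w_L^m$ are nonzero and have disjoint supports, so $\rank U_L=m$. \qed

\end{document}
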